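# A Short Convergence Proof for Asynchronous Zeroth-Order Block Coordinate Descent via a Single Markov Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jing, Bai, George, Chakrabortty and Sharma gave a high-probability stationarity guarantee for an asynchronous distributed zeroth-order algorithm on coercive, locally smooth, non-convex objectives. Their proof treats the stability of the iterates and the size of the gradients by separate arguments. In this paper, we obtain both from one descent lemma and one application of Markov's inequality. The parameter ranges and accuracies are unchanged, and the failure probability improves from a sum of two terms to their maximum. The original statement needs one qualification: its proof implicitly takes certain thresholds on the local costs to be redundant, and we show by an example that the statement can fail for arbitrary thresholds. Our theorem holds for all thresholds and gives the full original guarantee when they are redundant.

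## I. Introduction

Zeroth-order optimization (ZOO) replaces gradients by estimates built from function values [2]. It underlies many model-free methods for the linear quadratic regulator (LQR) [3]–[5]. The LQR cost is finite only for stabilizing gains and is only locally smooth. A convergence proof must therefore show that the random iterates stay in a sublevel set, and also that their gradients are small on average.

For multi-agent systems, Jing et al. [1] combined ZOO with block coordinate descent (BCD). Clusters of agents take turns, and each active agent takes an extrapolated step based on one observation of a local cost. Their main result, [1, Theorem 1], bounds the average squared gradient of the active cluster and, for essentially cyclic orders, that of the whole network. Its proof uses three lemmas on the estimator and separate estimates of two error terms. A telescoping sum and Markov's inequality then control the gradients, an auxiliary supermartingale and Doob's maximal inequality control the exit time, and a union bound joins the two.

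In this paper, we show that a single random variable detects both kinds of failure. It is the objective at the stopping time plus the squared gradients accumulated until then. We make two contributions.

(i). We give a self-contained proof of both parts of [1, Theorem 1] with no auxiliary supermartingale and no maximal inequality (Theorem 1). The failure probability is smaller. We also dispense with two conventions made inside the original proof: that the step-size is at most one, and that the cycle length divides the number of iterations.

(ii). The region used in [1] constrains the local costs as well as the global cost, but the proof there counts only exits caused by the global cost. We account for the other exits explicitly, and show that they cannot be ignored when the local thresholds are arbitrary (Example 1).

Our argument relates to earlier work in the following ways.

(i). Stopping a Lyapunov function on leaving a sublevel set is classical [6], and was applied to derivative-free LQR in [4]. The analysis in [5], like that in [1], proves stability and stationarity in separate steps. The argument closest to ours is that of Li et al. [7] for stochastic gradient descent under generalized smoothness. They apply Markov's inequality to the stopped objective and then treat the gradients. We merge these two steps.

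(ii). The mean of the one-point estimator is computed as in Flaxman et al. [2]. The completion of the square in Lemma 1 is the usual one for biased gradient methods; see Ajalloeian and Stich [8]. We apply it with the extrapolation counted as part of the bias.

(iii). Comparing the gradient with partial gradients taken at different points of a cycle is standard in cyclic BCD [9], and a stored vector of stale partial gradients is used algorithmically in [10]. Here such a vector serves only in the proof, where it replaces the partition of time into complete cycles.

(iv). The recent analyses of biased oracles under local smoothness in [11], [12] bound the optimality gap. They assume gradient domination, which is not available here. We know of no proof of [1, Theorem 1] other than the original.

Section II sets up the problem, and Section III states the algorithm and the theorem. Section IV treats truncated cost observations, and Section V concludes. The proofs are in the Appendix.

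**Notations.** The norm $\|\cdot\|$ is Euclidean. We write $(y_i,x_{-i})$ for $x$ with its $i$-th block replaced by $y_i$. The unit ball and unit sphere of $\mathbb R^d$ are $\mathbb B_d$ and $\mathbb S_{d-1}$, and $\mathrm{Uni}(S)$ is the uniform law on $S$. Expectation conditional on everything that precedes the samples of step $k$ is written $\mathbb E^k$.

## II. Locally Smooth Stochastic ZOO over Multi-Agent Networks

This section recalls the setting of [1].

### A. The Global Cost

The goal is to minimize $f(x)=\mathbb E_{\xi\sim\mathcal D}[h(x,\xi)]$ over a possibly non-convex set $\mathcal X\subseteq\mathbb R^q$. Here $h\ge0$ and $f$ is continuously differentiable.

**Assumption 1.** There are positive continuous functions $\lambda_x,\zeta_x,\phi_x,\beta_x$ of $x\in\mathcal X$ such that the following hold for all $x\in\mathcal X$ and $x'\in\mathbb R^q$.

- **A:** $|f(x')-f(x)|\le\lambda_x\|x'-x\|$ if $\|x'-x\|\le\zeta_x$.
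- **B:** $\|\nabla f(x')-\nabla f(x)\|\le\phi_x\|x'-x\|$ if $\|x'-x\|\le\beta_x$.
- **C:** $f(x)\to\infty$ as $\|x\|\to\infty$ or $x\to\partial\mathcal X$ within $\mathcal X$.

### B. The Local Costs

Agent $i\in\mathcal V=\{1,\dots,N\}$ controls a block $x_i\in\mathbb R^{q_i}$ of $x$. It observes a local cost $h_i(x,\xi)\ge0$ that involves only itself and its neighbors in an interaction graph. Let $f_i(x)=\mathbb E_{\xi\sim\mathcal D}[h_i(x,\xi)]$.

**Assumption 2.** There is $c>0$ such that, for all $i\in\mathcal V$ and $x\in\mathcal X$,

$$
h_i(x,\xi)\le cf_i(x)\ \text{ almost surely},\qquad \nabla_{x_i}f_i(x)=\nabla_{x_i}f(x). \tag{1}
$$

## III. Convergence of Distributed ZOO with Asynchronous Updates

### A. The Algorithm

The agents are partitioned into clusters $\mathcal V_1,\dots,\mathcal V_s$ of mutually non-adjacent agents. Fix $x^0\in\mathcal X$, a step-size $\eta>0$ and smoothing radii $r_i>0$.

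At step $k$, a cluster index $z_k$ and weights $w_i^k\ge0$ are chosen using only the past. The agents of $\mathcal V_{z_k}$ are called *active*. Fresh independent samples $\xi^k\sim\mathcal D$ and $u_i^k\sim\mathrm{Uni}(\mathbb S_{q_i-1})$ are drawn, and each active agent performs the update of [1, Algorithm 1]:

$$
\begin{aligned}
m_i^k&=w_i^k\big(x_i^k-x_i^{k_{prev}}\big),\\
g_i^k&=\frac{q_i}{r_i}\,h_i\big(x_i^k+m_i^k+r_iu_i^k,\;x_{-i}^k,\;\xi^k\big)\,u_i^k,\\
x_i^{k+1}&=x_i^k+m_i^k-\eta g_i^k .
\end{aligned}\tag{2}
$$

Here $k_{prev}$ is the step of the agent's previous update, or $0$ if there was none. Inactive agents do not move, and for them we set $m_i^k=g_i^k=0$. The squared gradient of the active cluster is

$$
G_k=\sum_{i\in\mathcal V_{z_k}}\|\nabla_{x_i}f(x^k)\|^2 .
$$

### B. One-Step Descent

Fix $\epsilon,\nu,\gamma>0$, $\alpha\ge2+\gamma+\frac1\nu+\nu\gamma$, and thresholds $\alpha_i>1$. Define

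$$
\mathbb X=\{x\in\mathcal X:\ f(x)\le\alpha f(x^0),\ \ f_i(x)\le\alpha_if_i(x^0)\ \text{ for all } i\}.
$$

This set lies in a compact sublevel set of $f$. Hence

$$
\phi_0=\sup_{\mathbb X}\phi_x,\qquad \lambda_0=\sup_{\mathbb X}\lambda_x,\qquad \rho_0=\inf_{\mathbb X}\min\{\beta_x,\zeta_x\}
$$

are finite and positive. Let $N_i$ be the size of the cluster containing $i$. Put $N_0=\max_iN_i$, $q_+=\max_iq_i$, $r_-=\min_ir_i$, and

$$
f_0(x^0)=\max_i\alpha_if_i(x^0),\qquad \delta=\frac{q_+}{r_-}\,c\,\big[f_0(x^0)+\lambda_0\rho_0\big].
$$

The parameter conditions of [1], with the bound on $w_i^k$ written in terms of $m_i^k$, are

$$
\begin{gathered}
T=\Big\lceil\frac{2\alpha\nu f(x^0)}{\eta\epsilon}\Big\rceil,\qquad
r_i\le\min\Big\{\frac{\rho_0}{2},\ \frac1{2\phi_0}\sqrt{\frac{\gamma\epsilon}{\alpha N_0}}\Big\},\qquad
\|m_i^k\|\le\min\Big\{\eta^{3/2},\ \frac{\rho_0}{2\sqrt{N_i}}\Big\},\\
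\eta\le\min\Big\{\frac{\rho_0}{2\delta\sqrt{N_0}},\ \frac{2\alpha f(x^0)}{\gamma\epsilon},\ \frac{\gamma\epsilon}{2\alpha N_0(\phi_0\delta^2+4\phi_0^2+\phi_0+4)}\Big\}.
\end{gathered}\tag{3}
$$

**Lemma 1.** *Under Assumptions 1–2 and (3), almost surely on $\{x^k\in\mathbb X\}$ we have $\|g_i^k\|\le\delta$ for all $i$, $\|x^{k+1}-x^k\|\le\rho_0$, and*

$$
\mathbb E^k[f(x^{k+1})]+\frac\eta2G_k\le f(x^k)+\frac{\eta\gamma\epsilon}{2\alpha}. \tag{4}
$$

### C. Convergence Result

The bound on the full gradient needs an essentially cyclic order.

**Assumption 3.** For some integer $T_0\ge s$, every cluster is active at least once in any $T_0$ consecutive steps.

We call the local thresholds *redundant* if

$$
\mathbb X=\{x\in\mathcal X: f(x)\le\alpha f(x^0)\}. \tag{5}
$$

For general thresholds, let $\mathcal L$ be the event that one of $x^0,\dots,x^{T-1}$ lies outside $\mathbb X$ and the first such point violates only local constraints. Under (5), $\mathcal L$ is empty.

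**Theorem 1.** *Suppose that Assumptions 1–2 and (3) hold, and let*

$$
p=\frac1\alpha\max\Big\{2+\nu\gamma,\ \gamma+\frac1\nu\Big\}.
$$

*With probability at least $1-p-\mathbf P(\mathcal L)$, and hence at least $1-p$ under (5), the points $x^0,\dots,x^{T-1}$ lie in $\mathbb X$ and both of the following statements hold.*

*(i). The active gradients satisfy*

$$
\frac1T\sum_{k=0}^{T-1}\sum_{i\in\mathcal V_{z_k}}\|\nabla_{x_i}f(x^k)\|^2<\epsilon .
$$

*(ii). Suppose also that Assumption 3 holds and that, for some $\bar\epsilon\in(0,\rho_0]$ and all $i,k$,*

$$
\|m_i^k\|\le\frac{\bar\epsilon}{2(T_0-1)N_i},\qquad \eta\le\frac{\bar\epsilon}{2\delta(T_0-1)N_0}, \tag{6}
$$

*where (6) is void if $T_0=1$. Then*

$$
\frac1T\sum_{k=0}^{T-1}\|\nabla f(x^k)\|^2<2T_0\big(\epsilon+\phi_0^2\bar\epsilon^2\big).
$$

**Convergence Probability.** The failure probability stated in [1] is $\frac1\alpha(2+\gamma+\frac1\nu+\nu\gamma)$. This is the sum of the two terms whose maximum is $p$. For $\alpha=20$ and $\gamma=\nu=1$, the guaranteed probability under (5) rises from $0.75$ to $0.85$.

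**Local Thresholds.** The statement in [1] places no condition on the $\alpha_i$ beyond $\alpha_i>1$. Its proof, however, bounds the probability of leaving $\mathbb X$ by that of $\{\max_kf(x^k)>\alpha f(x^0)\}$, and so treats $\mathcal L$ as empty. Under this reading, Theorem 1 contains the whole original theorem.

Condition (5) can be met by the choice of thresholds. If each $f_i$ is continuous and $f_i(x^0)>0$, it holds for all sufficiently large $\alpha_i$. If also $f_i\le f$, then $\alpha_i=\alpha f(x^0)/f_i(x^0)$ suffices. For arbitrary thresholds, the next example shows that the original statement is false and that the term $\mathbf P(\mathcal L)$ cannot be dropped.

**Example 1.** Take two adjacent scalar agents, $\mathcal X=\mathbb R^2$, noiseless observations ($c=1$), $x^0=(1,0)$, and

$$
f(x)=f_1(x)=\|x\|^2,\qquad f_2(x)=\|x\|^2+M(x_1-1)^2,\qquad M>0 .
$$

Assumptions 1–2 hold with $\zeta_x=\beta_x=1$, $\phi_x=2$ and $\lambda_x=\max\{2\|x\|+1,10\}$. Let $\alpha=20$ and $\gamma=\nu=\epsilon=\bar\epsilon=1$, and fix any $\alpha_1,\alpha_2>1$. Then $\rho_0=1$, $\phi_0=2$, $\lambda_0=10$ and $f_0(x^0)=\max_i\alpha_i$, whatever the value of $M$.

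Use zero weights and repeat the order $1,2,2$, so that $T_0=3$. Choose $r_1=r_2=r$ and $\eta$ satisfying (3) and (6), independently of $M$. Then $r\le\frac12$, and $T\ge3$ does not depend on $M$. On every sample path,

$$
|x_1^1-1|\ge\frac\eta r(1-r)^2\ge\frac{\eta}{4r},\qquad
|x_2^2|\ge\frac\eta r\,M\Big(\frac{\eta}{4r}\Big)^2 ,
$$

where superscripts on $x$ are iteration indices. Thus $G_2=4|x_2^2|^2$ tends to infinity with $M$, uniformly over sample paths. For large $M$, both (i) and (ii) fail with probability one, whereas the formula of [1] gives a failure probability of at most $1/4$.

## IV. Application to Truncated Cost Evaluation

In model-free LQR, an agent observes a finite partial sum of a nonnegative infinite-horizon cost. The same proof covers such observations, with the tolerances used in [1, Theorem 2].

**Proposition 1.** *In (2), replace $h_i$ by an observed value $\tilde h_i$ such that $0\le\tilde h_i\le h_i\le\tilde h_i+\epsilon'$ whenever $x^k\in\mathbb X$. Then Lemma 1 and Theorem 1 remain valid, provided that in addition*

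$$
r_i\le\frac1{4\phi_0}\sqrt{\frac{\gamma\epsilon}{\alpha N_0}},\qquad
\epsilon'\le\frac{r_-}{4q_+}\sqrt{\frac{\gamma\epsilon}{\alpha N_0}} .
$$

The construction of local LQR costs and the choice of a horizon that achieves accuracy $\epsilon'$ are discussed in [1, Section IV]. We neither use nor reprove those results.

## V. Conclusion

We have derived the convergence guarantee for asynchronous zeroth-order BCD from one descent inequality and one application of Markov's inequality. The argument lowers the failure probability, covers every admissible step-size and horizon, and makes the role of the local thresholds explicit. Its probabilistic part uses only (4) and the nonnegativity of $f$, so it applies to other estimators that satisfy Lemma 1.

## VI. Appendix

### A. Analysis for the Asynchronous Algorithm

We first record some direct consequences of the hypotheses. By Assumption 1A, $f$ is bounded on the closed ball of radius $\zeta_x$ about any $x\in\mathcal X$. By Assumption 1C, no segment from $x$ in that ball can reach $\partial\mathcal X$, so the ball lies in $\mathcal X$. Assumption 1C also gives $\nabla f\not\equiv0$. Hence some $f_i$ is positive somewhere, and taking expectations in (1) gives $c\ge1$.

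For $x\in\mathbb X$ and $\|y\|\le\rho_0$, Assumption 1 and the definition of $\delta$ now give

$$
f(x+y)\le f(x)+\langle\nabla f(x),y\rangle+\frac{\phi_0}2\|y\|^2,\qquad
\|\nabla f(x)\|\le\lambda_0\le\frac{\delta r_-}{\rho_0}\le\delta. \tag{7}
$$

Put $\theta=\gamma\epsilon/(\alpha N_0)\le\epsilon$. Then (3) implies

$$
\phi_0^2r_i^2\le\frac\theta4,\qquad \phi_0\eta\delta^2+4\eta\le\frac\theta2,\qquad \|m_i^k\|^2\le\eta^3 . \tag{8}
$$

*Proof of Lemma 1:* Drop the index $k$ and write the step as $x^{k+1}=x-\eta d$, where $d=g-m/\eta$. Let $\bar d=\mathbb E^k[d]$. Let $a$ be $\nabla f(x)$ with its inactive blocks set to zero, so that $\|a\|^2=G_k$.

For an active agent $i$, set $\psi(y)=f_i(x_i+y,x_{-i})$ for $\|y\|\le\rho_0$. By (1), $\psi(y)$ differs from $f(x_i+y,x_{-i})$ by a constant, so $\psi\le f_0(x^0)+\lambda_0\rho_0$. Since $\|m_i\|+r_i\le\rho_0$ and $\xi^k$ is independent of the query point, (1) gives $\|g_i\|\le\delta$ almost surely. Consequently,

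$$
\|\eta d\|\le\eta\delta\sqrt{N_0}+\|m\|\le\rho_0 .
$$

Let $u\sim\mathrm{Uni}(\mathbb S_{q_i-1})$ and $v\sim\mathrm{Uni}(\mathbb B_{q_i})$. The area of the sphere is $q_i$ times the volume of the ball, so the divergence theorem gives

$$
\mathbb E^k[g_i]=\frac{q_i}{r_i}\mathbb E_u[\psi(m_i+r_iu)\,u]=\mathbb E_v[\nabla_{x_i}f(x_i+m_i+r_iv,\,x_{-i})].
$$

By Jensen's inequality, Assumption 1B, $\mathbb E[v]=0$ and (8),

$$
\|\mathbb E^k[g_i]-a_i\|^2\le\phi_0^2\,\mathbb E_v\|m_i+r_iv\|^2\le\phi_0^2\eta^3+\phi_0^2r_i^2 . \tag{9}
$$

Suppose that $\phi_0\eta\le1$. Then (8) and (9) give

$$
\|\bar d_i-a_i\|^2\le2\|\mathbb E^k[g_i]-a_i\|^2+2\|m_i/\eta\|^2\le4\eta+\frac\theta2 . \tag{10}
$$

Because $d-\bar d=g-\mathbb E^k[g]$, we have $\mathbb E^k\|d\|^2\le\|\bar d\|^2+N_0\delta^2$. Apply (7), complete the square using $\phi_0\eta\le1$, and then use (10) and (8):

$$
\begin{aligned}
\mathbb E^k[f(x^{k+1})]-f(x)
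&\le-\eta\langle a,\bar d\rangle+\frac{\phi_0\eta^2}2\big(\|\bar d\|^2+N_0\delta^2\big)\\
&\le\frac\eta2\big(\|\bar d-a\|^2-\|a\|^2+N_0\phi_0\eta\delta^2\big)\\
&\le\frac\eta2\,(N_0\theta-G_k).
\end{aligned}
$$

This is (4).

By (3), the remaining case $\phi_0\eta>1$ can occur only if $\epsilon>2$, and there the Lipschitz bound on $f$ suffices. From (7) and $2\eta\delta\le\rho_0$ we get $\lambda_0\le r_-/(2\eta)\le\phi_0r_-/2\le\sqrt\theta/4$. From (8) we get $\|d_i\|^2\le2\delta^2+2\eta\le\theta$. Therefore

$$
f(x^{k+1})-f(x)+\frac\eta2G_k\le\eta\lambda_0\sqrt{N_0\theta}+\frac\eta2\lambda_0^2\le\frac\eta2N_0\theta. \qquad\blacksquare
$$

*Proof of Theorem 1:* (i). Let $\tau$ be the first $k<T$ with $x^k\notin\mathbb X$, and let $\tau=T$ if there is none. Consider the nonnegative random variable

$$
W=f(x^\tau)+\frac\eta2\sum_{k<\tau}G_k
=f(x^0)+\sum_{k<T}1_{\tau>k}\Big[f(x^{k+1})-f(x^k)+\frac\eta2G_k\Big].
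$$

The event $\{\tau>k\}$ is determined before step $k$ and implies $x^k\in\mathbb X$. By Lemma 1, the summands are bounded and

$$
\mathbb E[W]\le f(x^0)+\frac{T\eta\gamma\epsilon}{2\alpha}.
$$

The definition of $T$ and the bound $\eta\gamma\epsilon\le2\alpha f(x^0)$ give

$$
\frac{\mathbb E[W]}{\alpha f(x^0)}\le\frac{2+\nu\gamma}{\alpha},\qquad
\frac{\mathbb E[W]}{\eta T\epsilon/2}\le\frac{1/\nu+\gamma}{\alpha}.
$$

By Markov's inequality, with probability at least $1-p$,

$$
W<\min\{\alpha f(x^0),\ \eta T\epsilon/2\}. \tag{11}
$$

Suppose that (11) holds and $\mathcal L$ does not occur. Then $f(x^\tau)<\alpha f(x^0)$, which forces $\tau=T$. Thus $x^0,\dots,x^{T-1}\in\mathbb X$, and (11) gives $\sum_{k<T}G_k<T\epsilon$.

(ii). We argue pathwise on the same event. If $T_0=1$, there is one cluster and (i) implies (ii). Let $T_0\ge2$.

For $k<T$, let $t_i(k)$ be the last step up to and including $k$ at which agent $i$ is active, or $0$ if there is none. By Assumption 3, $k-t_i(k)\le T_0-1$. Define the stale gradient $y^k$ by $y_i^k=\nabla_{x_i}f(x^{t_i(k)})$. Telescoping each block gives

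$$
\nabla f(x^k)-y^k=\sum_{l=\max\{0,\,k-T_0+1\}}^{k-1}P_{k,l}\big[\nabla f(x^{l+1})-\nabla f(x^l)\big],
$$

where $P_{k,l}$ is the orthogonal projection onto the blocks with $t_i(k)\le l$. By (6) and $\|g_i^l\|\le\delta$, each step has length at most $\bar\epsilon/(T_0-1)$. Hence

$$
\|\nabla f(x^k)\|\le\|y^k\|+\phi_0\bar\epsilon . \tag{12}
$$

To cover agents that have not yet been active, apply (7) at $x^0$ with displacement $-\eta\nabla f(x^0)$, whose length is at most $\eta\delta\le\rho_0$. Since $f\ge0$ and $\alpha\nu\ge1$,

$$
\|\nabla f(x^0)\|^2\le\frac{f(x^0)}\eta+\frac{\phi_0\eta\delta^2}2\le\frac{T\epsilon}{2\alpha\nu}+\frac\theta4\le T\epsilon .
$$

A block gradient from an active step is used in at most $T_0$ of the vectors $y^k$. Before an agent's first activation, its initial block gradient is used at most $T_0-1$ times. Therefore

$$
\sum_{k<T}\|y^k\|^2\le T_0\sum_{k<T}G_k+(T_0-1)\|\nabla f(x^0)\|^2<(2T_0-1)\,T\epsilon .
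$$

By (12) and the Cauchy–Schwarz inequality,

$$
\frac1T\sum_{k<T}\|\nabla f(x^k)\|^2
\le\frac{2T_0}T\sum_{k<T}\Big(\frac{\|y^k\|^2}{2T_0-1}+\phi_0^2\bar\epsilon^2\Big)
<2T_0\big(\epsilon+\phi_0^2\bar\epsilon^2\big). \qquad\blacksquare
$$

### B. Analysis for Truncated Cost Evaluation

*Proof of Proposition 1:* Since $0\le\tilde h_i\le h_i$, the bound $\|g_i\|\le\delta$ still holds, so only (10) needs to be checked. Because $\mathbb E^k[u_i]=0$, truncation subtracts

$$
\frac{q_i}{r_i}\,\mathbb E^k\big[(h_i-\tilde h_i-\epsilon'/2)\,u_i\big]
$$

from $\mathbb E^k[g_i]$. This vector has norm at most $q_+\epsilon'/(2r_-)\le\sqrt\theta/8$. When $\phi_0\eta\le1$, the estimate (9) for the untruncated mean, together with $\phi_0^2r_i^2\le\theta/16$ and $\eta\le\theta/8$, gives

$$
\|\bar d_i-a_i\|^2\le2\Big(\eta+\frac\theta{16}\Big)+2\Big(\sqrt\eta+\frac{\sqrt\theta}8\Big)^2
=4\eta+\frac{5\theta}{32}+\frac{\sqrt{\eta\theta}}2\le4\eta+\frac\theta2. \qquad\blacksquare
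$$
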